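\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fx}{\mathfrak{x}}
\newcommand{\fy}{\mathfrak{y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\renewcommand{\arraystretch}{1.25}

\title[Direct sums and critical points]{Direct Sums \& Critical Points
for Symmetric Tensor Decomposition: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arjevani and Vinograd described seven families of critical points of the
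Frobenius loss for symmetric tensor decomposition, with their loss, Hessian
spectrum and orbit length, using Newton polyhedra, Puiseux series and isotypic
reduction of the Hessian. We give a short proof by elementary linear algebra.
Three of the families are explicit, a fourth comes from the intermediate value
theorem, and the other three are direct sums of these. The approach also proves
the companion theorem for the cubic-Gaussian norm. All the published eigenvalues
are confirmed. Two orbit lengths and a lower-order term of one loss are corrected.
\end{abstract}

\maketitle

\section{Introduction}
A common way to write a symmetric tensor as a sum of rank-one terms is to
minimize the squared error. For the target $T=\sum_{i=1}^d e_i^{\otimes3}$ on
$\RR^d$, this means minimizing
\begin{equation}\label{eq:loss}
\cL(W)=\Big\|\sum_{i=1}^k w_i^{\otimes 3}-T\Big\|^2
\end{equation}
over the space $M(k,d)$ of real matrices with rows $w_1,\dots,w_k\in\RR^d$. The
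function is nonconvex, and its saddles can stall local methods. For $k=d$,
Arjevani and Vinograd \cite{AV} found families of symmetric critical points and
determined their Hessian spectra. The purpose of this article is to prove their
results by an argument short enough to be checked by hand.

\section{Main results}\label{sec:main}
We first fix the setting and outline the argument, then state the two theorems
and compare with earlier work. Proofs of the two auxiliary propositions are in
Appendix~\ref{app:proofs}.

We write $\cL_F$ for \eqref{eq:loss} under the Frobenius norm, and $\cL_\cN$
under the \emph{cubic-Gaussian} norm
$\|S\|_\cN^2=\mathbb{E}_{x\sim\cN(0,I_d)}\inner{S,x^{\otimes3}}^2$. The group
$S_d\times S_d$ permutes the rows and columns of $M=M(d,d)$. The stabilizer of a
matrix is its \emph{isotropy group}, and $\Delta S_d$ is the diagonal subgroup.
As in \cite{AV}, eigenvalues are listed by the irreducible components
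$\ft,\fs,\fx,\fy$ that carry them (see Section~\ref{sec:inv}). The all-ones
matrix is $J$. The proof rests on three observations.
\begin{itemize}[leftmargin=*]
\item For a matrix $r(J-tI)$, the scale $r$ can be eliminated from the critical
point equations. One equation in $t$ remains, and it changes sign on $[1,2]$.
\item The Hessian there is, to leading order, the Hessian at $J/d$ plus a
multiple of the projection onto diagonal matrices. Diagonal matrices are almost
orthogonal to matrices with equal rows or equal columns, so approximate
eigenspaces can be read off.
\item Critical points of $\cL_F$ are closed under direct sums, and the Hessian
of a direct sum splits into four explicit blocks.
\end{itemize}

\subsection{The Frobenius norm}
The seven families are
\begin{gather*}
\fC_0=0,\qquad \fC_I=I,\qquad \fC_1=J/d,\qquad \fC_2=r(J-tI),\\
\fC_3=\fC_2(d-1)\oplus[1],\qquad \fC_4=I_{d-2}\oplus\fC_1(2),\qquad
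\fC_5=I_{d-1}\oplus[0],
\end{gather*}
where $r=1/d+O(d^{-2})$ and $t=2+O(d^{-2})$ are defined in
Section~\ref{sec:C2}. Here $d\ge3$ for $\fC_2$, $d\ge4$ for $\fC_3$, and $d\ge2$
otherwise. In \cite{AV}, $\fC_2$ and $\fC_3$ are specified by the first terms of
series in $1/d$. Appendix~\ref{app:series} checks that these are the same
families.

\begin{theorem}[cf.\ {\cite[Theorem 1]{AV}}]\label{thm:F}
Each $\fC_i(d)$, $i\in\{I,0,1,2,3,4,5\}$, is a critical point of $\cL_F$. Its
loss, isotropy group, orbit length and Hessian spectrum are as in
Tables~\ref{tab:1} and~\ref{tab:2}.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c||c|c|c|c|}\hline
\multicolumn{2}{|l||}{} & $\fC_0$ & $\fC_1$ & $\fC_2$ & $\fC_I$\\\hline\hline
\multicolumn{2}{|l||}{Loss} & $d$ & $d-1/d$ & $d-1/d$ & $0$\\
\multicolumn{2}{|l||}{Isotropy} & $S_d\times S_d$ & $S_d\times S_d$ &
 $\Delta S_d$ & $\Delta S_d$\\
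\multicolumn{2}{|l||}{Orbit length} & $1$ & $1$ & $d!$ & $d!$\\\hline
$\ft$ & $1$ & $0$ & $18/d$ & $18/d,\ 12/d$ & $18,\ 6$\\
$\fs_d$ & $d-1$ & $0,\ 0$ & $0,\ -6/d$ & $12/d,\ 0,\ -6/d$ & $18,\ 6,\ 6$\\
$\fs_d\otimes\fs_d$ & $(d-1)^2$ & $0$ & $-12/d$ & & \\
$\fx_d$ & $\binom{d-1}{2}$ & & & $-12/d$ & $6$\\
$\fy_d$ & $d(d-3)/2$ & & & $-12/d$ & $6$\\\hline
\end{tabular}
\smallskip
\caption{Each eigenvalue has the multiplicity in the second column. For $\fC_2$
the error is $O(d^{-2})$ in the loss and $O(d^{-3/2})$ in the eigenvalues. All
other entries are exact.}\label{tab:1}
\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|c|}\hline
 & $\fC_3$ & $\fC_4$ & $\fC_5$\\\hline\hline
Loss & $d-1-1/d$ & $3/2$ & $1$\\
Isotropy & $\Delta S_{d-1}$ & $\Delta S_{d-2}\times(S_2\times S_2)$ &
 $\Delta S_{d-1}$\\
Orbit length & $d\cdot d!$ & $d(d-1)\,d!/4$ & $d\cdot d!$\\\hline
Spectrum & $18,\ 6^{[d-1]},\ 18/d,$ & $18^{[d-2]},\ 9,$ & $18^{[d-1]},$\\
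 & $(12/d)^{[d-1]},\ 6/d,$ & $6^{[d^2-3d+2]},$ & $6^{[(d-1)^2]},$\\
 & $0^{[2d-4]},\ (-6/d)^{[d-2]},$ & $3^{[d-2]},\ 0^{[d-1]},$ & $0^{[d]}$\\
 & $(-12/d)^{[d^2-5d+5]}$ & $-3,\ -6$ & \\\hline
\end{tabular}
\smallskip
\caption{$\lambda^{[m]}$ means $\lambda$ repeated $m$ times. For $\fC_3$ the
error is $O(d^{-2})$ in the loss and $O(d^{-3/2})$ in the eigenvalues. All other
entries are exact.}\label{tab:2}
\end{table}

\begin{rem}
Table~\ref{tab:2} corrects \cite[Table 2]{AV} in three places.
\begin{enumerate}[leftmargin=*]
\item The orbit length of $\fC_4$ is printed there as $d(d-1)d!/2$, with
isotropy $\Delta(S_{d-2}\times S_2)$. The last two rows of $\fC_4$ are equal, so
the isotropy group is twice as large.
\item The orbit length of $\fC_5$ is printed as $d(d-1)d!$, with isotropy
$\Delta(S_{d-2}\times S_1^2)$. However, all of $\Delta S_{d-1}$ fixes
$I_{d-1}\oplus[0]$.
\item The loss of $\fC_3$ is printed as $d-1$. The stated accuracy $o(1/d)$
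requires the further term $-1/d$.
\end{enumerate}
\end{rem}

\subsection{The cubic-Gaussian norm}
Here the families are
\[
\fD_I=I,\qquad \fD_1=\frac{\gamma}{d}J,\qquad
\fD_2=\begin{bmatrix}aI_{d-1}+bJ&c\one\\0&0\end{bmatrix},
\]
where $\gamma^3=(3d+2)/5$ and $\one$ is the all-ones vector. The numbers $a,b,c$
are given by power series in $1/d$, convergent for large $d$, which are
constructed in Section~\ref{sec:D2} and matched with those of \cite{AV} in
Appendix~\ref{app:series}.

\begin{theorem}[cf.\ {\cite[Theorem 2]{AV}}]\label{thm:N}
The matrices $\fD_I(d)$, $\fD_1(d)$ and, for large $d$, $\fD_2(d)$ are critical
points of $\cL_\cN$, with loss, isotropy group, orbit length and Hessian
spectrum as in Table~\ref{tab:3}.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|c|}\hline
 & $\fD_1$ & $\fD_I$ & $\fD_2$\\\hline\hline
Loss & $\frac{48d}{5}-\frac{36}{5}-\frac{12}{5d}$ & $0$ & $6+18/d+O(d^{-2})$\\
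Isotropy & $S_d\times S_d$ & $\Delta S_d$ & $\Delta S_{d-1}$\\
Orbit length & $1$ & $d!$ & $d\cdot d!$\\\hline
$\ft$ & $162\gamma(1+\frac{2}{3d})$ & $108,$ & $0,\ 0,\ 108,$\\
 & & $18d+180$ & $18d+18,\ 18d+162$\\\hline
$\fs$ & $0,\ 18\gamma(1-\frac2d)$ & $36,\ 108,$ & $0,\ 36,\ 36,\ 108,$\\
 & & $18d+180$ & $18d+162$\\\hline
$\fs\otimes\fs$ & $-\frac{72}{5}\gamma(1+\frac4d)$ & & \\\hline
$\fx$ and $\fy$ & & $36$ & $36$\\\hline
\end{tabular}
\smallskip
\caption{Components have index $d$ for $\fD_1,\fD_I$ and $d-1$ for $\fD_2$. The
eigenvalues at $\fD_I,\fD_2$ have error $O(1/d)$. Those at $\fD_1$ are exact,
and $\gamma=\frac15(75d)^{1/3}(1+\frac{2}{9d}+O(d^{-2}))$ gives the expansions
in \cite[Table 3]{AV}.}\label{tab:3}
\end{table}

\subsection{Related work}
The families and the two theorems are due to Arjevani and Vinograd \cite{AV},
and we know of no other derivation. They find series solutions by repeated use
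of Newton polyhedra, which for $\fC_3$ involves five piecewise-linear conditions
with seventy-two terms. They then compute eigenvalues on each isotypic
component, by the method of Arjevani and Field \cite{AF1,AF2}; see also
\cite{A24}. Earlier, Arjevani et al.\ \cite{ABF} found $\fC_0$ and $\fC_1$, and
reduced the $\Delta S_d$-equations to a polynomial of degree twenty with a
Gr\"obner basis. Our proof of Theorem~\ref{thm:F} needs no series and no
characteristic polynomial, and it uses representations only to name the
eigenspaces.

Several ingredients are known. The Hadamard form of the gradient is standard in
tensor computations \cite{Kolda,SK}. Critical points built from orthogonal
eigenvectors of $T$ appear in \cite[Appendix A]{AV} and are a precursor of
Proposition~\ref{prop:sum}. Proposition~\ref{prop:approx} is a form of the
classical residual bound for symmetric matrices \cite[Chapter 11]{Parlett}.
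Comparing a Hessian with a nearby, more symmetric one is the theme of
\cite{A26}. The splitting \eqref{eq:split} of the Gaussian loss is an instance
of the Hermite expansion in \cite{GLM}, and our use of the implicit function
theorem at $d=\infty$ for $\fD_2$ follows \cite{AF1,AV}.

\subsection{Organization of the paper}
Section~\ref{sec:pre} records the derivatives of the loss and the residual
bound. Section~\ref{sec:inv} treats symmetry and direct sums. The theorems are
proved in Section~\ref{sec:fam}.

\section{Preliminaries}\label{sec:pre}
Matrices carry the Frobenius norm $\|\cdot\|$, and $\circ$ is the entrywise
product. The diagonal part of $X$ is $\Diag X$. We put $P=J/d$ and $Q=I-P$.
Implied constants are absolute, and an $O$-term added to an operator is measured
in the operator norm.

Let $W\in M(k,d)$ and $G=WW^\top$. Since
$\inner{w^{\otimes3},v^{\otimes3}}=\inner{w,v}^3$, the Frobenius loss, its
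gradient and its Hessian $H_F$ are
\begin{align}
\cL_F&=\textstyle\sum_{i,j}G_{ij}^3-2\sum_{i,j}W_{ij}^3+d,\label{eq:LF}\\
\tfrac16\nabla\cL_F&=(G\circ G)W-W\circ W,\label{eq:grad}\\
\tfrac16H_FX&=(G\circ G)X+2\big(G\circ(XW^\top+WX^\top)\big)W-2\,W\circ X.
\label{eq:hess}
\end{align}
Pairing \eqref{eq:grad} with $W$ gives $\sum G_{ij}^3-\sum W_{ij}^3$. Therefore
\begin{equation}\label{eq:euler}
\cL_F=d-\textstyle\sum_{i,j}W_{ij}^3\qquad\text{at a critical point.}
\end{equation}

Eigenvalues that are not computed exactly will be located as follows.

\begin{prop}\label{prop:approx}
Let $H$ be a symmetric operator on a Euclidean space $V=U_1+\dots+U_l$. Suppose
that $\|HX-\lambda_jX\|\le\eta\|X\|$ for all $X\in U_j$, where the reals
$\lambda_j$ are more than $2\eta$ apart. Then $H$ has exactly $\dim U_j$
eigenvalues within $\eta$ of $\lambda_j$, for each $j$, and no others. If a
group of isometries commutes with $H$ and preserves $U_j$, the corresponding
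eigenvectors span a representation isomorphic to $U_j$.
\end{prop}

\section{Invariance properties and direct sums}\label{sec:inv}
Permuting rows does not change $\sum w_i^{\otimes3}$, and permuting coordinates
preserves $T$ and both norms. So both losses are $S_d\times S_d$-invariant, and
the Hessian at a point commutes with its isotropy group.

Write $\RR^d=\RR\one\oplus\one^\perp=\ft\oplus\fs_d$. The orthogonal summands
\begin{equation}\label{eq:four}
PMP,\qquad PMQ,\qquad QMP,\qquad QMQ
\end{equation}
of $M$ are copies of $\ft$, $\fs_d$, $\fs_d$ and $\fs_d\otimes\fs_d$. The
diagonal matrices form a copy of $\ft\oplus\fs_d$. Let $\cZ\subseteq QMQ$ be the
space of matrices whose diagonal, row sums and column sums vanish. It is the
orthogonal complement of the span of the diagonal matrices and the first three
spaces in \eqref{eq:four}. For $d\ge4$, its skew-symmetric and symmetric parts
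are the representations called $\fx_d$ and $\fy_d$, and under $\Delta S_d$ one
has the standard decomposition \cite{AF2}
\begin{equation}\label{eq:iso}
M\cong2\ft\oplus3\fs_d\oplus\fx_d\oplus\fy_d .
\end{equation}

In the next statement, the loss of a square matrix is taken with the target $T$
of its own size.

\begin{prop}\label{prop:sum}
For $i=1,2$, let $W_i\in M(d_i,d_i)$ be a critical point of $\cL_F$ with Hessian
$H_i$, and put $\Gamma_i=6\,(W_iW_i^\top)\circ(W_iW_i^\top)$. Then
$W_1\oplus W_2$ is a critical point with loss $\cL_F(W_1)+\cL_F(W_2)$. Its
Hessian spectrum consists of the spectra of $H_1$ and $H_2$, $d_2$ copies of the
spectrum of $\Gamma_1$, and $d_1$ copies of the spectrum of $\Gamma_2$.
\end{prop}

\section{Families of critical points}\label{sec:fam}

\subsection{Critical points under the Frobenius norm}
We prove Theorem~\ref{thm:F}.

\subsubsection{Isotropy $S_d\times S_d$}
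At $W=0$ the loss is $d$, and \eqref{eq:grad} and \eqref{eq:hess} vanish. At
$W=P$ we have $G=P$ and $P\circ X=X/d$. Hence the gradient vanishes and the loss
is $d-1/d$. Since $PX^\top P=PXP$, formula \eqref{eq:hess} becomes
$\frac d6H_F=K$, where
\begin{equation}\label{eq:K}
KX=PX+2XP+2PXP-2X .
\end{equation}
On the four spaces \eqref{eq:four}, $K$ is multiplication by $3,-1,0,-2$. This
settles $\fC_0$ and $\fC_1$.

\subsubsection{Isotropy $\Delta S_d$}\label{sec:C2}
At $W=I$ the loss and the gradient vanish, and $H_FX=6X+12\Diag X$. The
eigenvalue is $18$ on the diagonal matrices and $6$ on their complement. With
\eqref{eq:iso}, this settles $\fC_I$.

Now let $d\ge3$ and $W=r(J-tI)$ with $rt\ne0$. Put
\[
m=d-2t,\qquad h=t^2(2m+t^2),\qquad \nu=m^2(d-t)+h .
\]
Then $G=r^2(mJ+t^2I)$ and $G\circ G=r^4(m^2J+hI)$, so
\[
(G\circ G)W=r^5(\nu J-thI),\qquad W\circ W=r^2\big(J-t(2-t)I\big).
\]
Thus $W$ is critical if and only if
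\begin{equation}\label{eq:t}
r^3\nu=1\qquad\text{and}\qquad f(t):=(2-t)\nu-h=0 .
\end{equation}
We have $f(1)=(d-2)^2(d-1)>0$ and $f(2)=-8(d-2)<0$. Let $t$ be the largest root
of $f$ in $(1,2)$. Since $\nu\ge h=t^2\big(2d-4+(2-t)^2\big)>0$, we may set
$r=\nu^{-1/3}$. This defines the critical point $\fC_2(d)$. From
$\nu=d^3+O(d^2)$ and $h=O(d)$ we get
\[
r=1/d+O(d^{-2}),\qquad t=2-h/\nu=2+O(d^{-2}).
\]
By \eqref{eq:euler}, the loss is $d-r^3(d^2+O(d))=d-1/d+O(d^{-2})$.

The formulas for $W$, $G$ and $G\circ G$ show that
\begin{equation}\label{eq:est}
W=P+O(1/d),\qquad d\,G\circ G=P+O(1/d)
\end{equation}
as operators on $\RR^d$, and that, up to $O(\|X\|/d)$,
\[
d\,G\circ X=X,\qquad d\,W\circ X=X-2\Diag X .
\]
So the computation that gave \eqref{eq:K} now gives
\[
\tfrac d6H_F=K+4\Diag+O(1/d).
\]
We evaluate $K+4\Diag$ on five spaces that span $M$.
\begin{itemize}[leftmargin=*]
\item A matrix $X$ in $PMP$, $PMQ$ or $QMP$ has equal rows or equal columns, so
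$\|\Diag X\|=\|X\|/\sqrt d$. On these spaces the operator is $3$, $-1$ and $0$,
up to $O(d^{-1/2})$.
\item For diagonal $X$ we have $\|PXP\|\le\|PX\|=\|XP\|=\|X\|/\sqrt d$. Here the
operator is $-2+4=2$, up to $O(d^{-1/2})$.
\item On $\cZ$ the operator is $-2$.
\end{itemize}
Proposition~\ref{prop:approx}, applied to $\frac d6H_F$ with
$\eta=O(d^{-1/2})$, gives the spectrum of $\fC_2$ and its components. Adding a
multiple of $J$ does not affect isotropy, so $\fC_2$ has the same isotropy group
$\Delta S_d$ as $I$, and both have orbit length $d!$.

\subsubsection{Direct sums}
The remaining families are built from the following blocks. Their data were
found above. The last row is approximate, with the errors of Table~\ref{tab:1},
and its last entry comes from \eqref{eq:est}.
\begin{center}\small
\begin{tabular}{c|c|c|c}
Block & Loss & Spectrum of $H_i$ & Spectrum of $\Gamma_i$\\\hline
$I_n$ & $0$ & $18^{[n]},\ 6^{[n^2-n]}$ & $6^{[n]}$\\
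$[0]$ & $1$ & $0$ & $0$\\
$\fC_1(2)$ & $3/2$ & $9,\ 0,\ -3,\ -6$ & $3,\ 0$\\
$\fC_2(d-1)$ & $d-1-\frac1d$ &
 $\frac{18}d,\ (\frac{12}d)^{[d-1]},\ 0^{[d-2]},$ & $\frac6d,\ 0^{[d-2]}$\\
 & & $(-\frac6d)^{[d-2]},\ (-\frac{12}d)^{[d^2-5d+5]}$ &
\end{tabular}
\end{center}
By Proposition~\ref{prop:sum}, $\fC_3$, $\fC_4$ and $\fC_5$ are critical, with
the losses and spectra of Table~\ref{tab:2}. In each of them, the number of
nonzero entries of a row or column determines its block. The isotropy group is
therefore the product of those of the blocks. Its order is $(d-1)!$, $4(d-2)!$
and $(d-1)!$, respectively, and the orbit length is $(d!)^2$ divided by this
order. This proves Theorem~\ref{thm:F}.\qed

\subsection{Critical points under the cubic-Gaussian norm}
We prove Theorem~\ref{thm:N}. Counting the fifteen pairings in Wick's formula
gives
\[
\mathbb{E}\big[\inner{w,x}^3\inner{v,x}^3\big]
=6\inner{w,v}^3+9\|w\|^2\|v\|^2\inner{w,v}.
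\]
Hence
\begin{equation}\label{eq:split}
\cL_\cN=6\cL_F+9\|\rho\|^2,\qquad \rho=\textstyle\sum_i\|w_i\|^2w_i-\one .
\end{equation}
Let $B\colon M(k,d)\to\RR^d$ be the differential of $\rho$ at $W$. Then
\begin{equation}\label{eq:derN}
\nabla\cL_\cN=6\nabla\cL_F+18B^*\rho,\qquad H_\cN=6H_F+18B^*B+18R,
\end{equation}
where, row by row,
\begin{align*}
(B^*v)_i&=\|w_i\|^2v+2\inner{w_i,v}w_i,\\
(RX)_i&=2\inner{w_i,x_i}\rho+2\inner{x_i,\rho}w_i+2\inner{w_i,\rho}x_i .
\end{align*}

\subsubsection{Isotropy $S_d\times S_d$}
At $W=\gamma P$ we have $\rho=(\gamma^3/d-1)\one$ and
$B^*v=\frac{\gamma^2}d\one v^\top(I+2P)$. So
$\nabla\cL_\cN=\frac{18\gamma^2}d(5\gamma^3-3d-2)P$, which vanishes for our
$\gamma$. By \eqref{eq:LF} and \eqref{eq:split}, the loss is
\[
15d+\frac{15\gamma^6-6(3d+2)\gamma^3}d=15d-\frac{3(3d+2)^2}{5d}.
\]
Also $B^*BX=\frac{\gamma^4}dPX(I+8P)$ and
$RX=\frac{2\gamma}d(\gamma^3-d)X(I+2P)$. Therefore
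\[
\tfrac d{18\gamma}H_\cN X
=\gamma^3(3PX+4XP+12PXP)-4X+2(\gamma^3-d)(X+2XP).
\]
On the spaces \eqref{eq:four} this is multiplication by $9d+6$, $d-2$, $0$ and
$-\frac45(d+4)$. This settles $\fD_1$.

\subsubsection{Diagonal isotropy: existence and loss}\label{sec:D2}
The matrix $\fD_I$ has loss $0$, so it is critical. We turn to $\fD_2$. A row
enters \eqref{eq:loss} through its cube, so all first and second derivatives
involving a zero row vanish. We may thus delete the last row and work with
$W=[\,aI+bJ\mid c\one\,]\in M(n,d)$, where $n=d-1$. Put
\begin{gather*}
g=2ab+nb^2+c^2,\qquad s=a^2+g,\qquad \ell=a+nb,\\
p=s\ell-1,\qquad q=snc-1,\qquad \mu=p\ell+qc .
\end{gather*}
Then $G=a^2I+gJ$, $\|w_i\|^2=s$, $\rho=(p,\dots,p,q)$ and
$\inner{w_i,\rho}=\mu$. By \eqref{eq:derN},
\[
\tfrac1{36}\nabla\cL_\cN=(s^2-g^2+\mu)W+g^2JW-W\circ W+\tfrac s2\one\rho^\top .
\]
Compare the coefficients of $I$, of $J$ and of the last column, and use the
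first equation to simplify the other two. For $a\neq0$, the gradient vanishes if
and only if
\begin{equation}\label{eq:sys}
\begin{aligned}
s^2-g^2+\mu&=a+2b,\\
sp&=-2b(a+b)-2g^2\ell,\\
sq&=-2c(a+2b-c+ng^2).
\end{aligned}
\end{equation}

These equations are polynomial in the unknowns $(a,nb,nc)$ and in
$\varepsilon=1/n$, and each of $b,c,g,ng^2$ is divisible by $\varepsilon$. At
$\varepsilon=0$ they read
\[
a^4-a+p\ell=0,\qquad a^2p=0,\qquad a^2q=0,
\]
and are solved by $(a,nb,nc)=(1,0,1)$. Near this point $a$, $p=a^2(a+nb)-1$ and
$q=a^2nc-1$ are coordinates, in which the Jacobian is triangular with diagonal
$3,1,1$. The implicit function theorem gives a locally unique solution, analytic
in $\varepsilon$. This defines $\fD_2(d)$ for large $d$. Its entries above $1/2$
are exactly the first $n$ diagonal ones, so its isotropy group and orbit length
are those of $\fC_5$.

By construction $c=1/d+O(d^{-2})$ and $b=O(d^{-2})$, so $g=O(d^{-2})$. The last
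two equations of \eqref{eq:sys} give $p=O(d^{-2})$ and $q=O(1/d)$. The first
then gives $a^4-a=O(d^{-2})$. Using $\ell=(1+p)/s$ and $b=(\ell-a)/n$, we obtain
\begin{equation}\label{eq:sizes}
a,s,\ell=1+O(d^{-2}),\qquad b=O(d^{-3}),\qquad \|\rho\|=O(1/d).
\end{equation}
In particular $g=d^{-2}+O(d^{-3})$. Now \eqref{eq:LF} gives
\begin{align*}
\cL_F&=ns^3-2na^3+d+O(d^{-2})\\
&=1+n(a^3-1)^2+3ng+O(d^{-2})=1+3/d+O(d^{-2}),
\end{align*}
and so $\cL_\cN=6+18/d+O(d^{-2})$ by \eqref{eq:split}.

\subsubsection{Diagonal isotropy: the spectrum}
We treat both families at once. Let $W\in M(k,d)$ be the matrix just
constructed, with $k=d-1$, or the identity, with $k=d$, $a=s=1$ and $g=0$. In
both cases $\|w_i-e_i\|=O(1/d)$, and $R=O(\|\rho\|)=O(1/d)$.

Let $AX=(\inner{w_i,x_i})_{i\le k}$, so that $A^*AX=\Diag(XW^\top)W$. Up to
$O(\|X\|/d)$, the three terms of \eqref{eq:hess} are $X$, $4A^*AX$ and
$-2A^*AX$. For the first two, use $G=a^2I+gJ$. For the third, note that the
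$i$th rows of $W\circ X$ and of $A^*AX$ are both $X_{ii}e_i+O(\|x_i\|/d)$. Hence
\begin{equation}\label{eq:model}
H_\cN=36+\Lambda+O(1/d),\qquad \Lambda=72A^*A+18B^*B .
\end{equation}
The definitions of $A$ and $B^*$ give
\begin{equation}\label{eq:gram}
AA^*=sI,\qquad AB^*=3sW,\qquad BB^*=ks^2I+8sW^\top W .
\end{equation}

Choose an orthonormal basis $u_1,\dots,u_k$ of $\RR^k$ with $u_1\in\RR\one$. It
consists of eigenvectors of $G$, with eigenvalues $\sigma_1^2=a^2+kg$ and
$\sigma_j^2=a^2$ for $j>1$. Thus $\sigma_j=1+O(1/d)$. The vectors
$v_j=W^\top u_j/\sigma_j$ are orthonormal, and $Wv_j=\sigma_ju_j$. By
\eqref{eq:gram}, for large $d$ the pairs $A^*u_j,B^*v_j$ span mutually
orthogonal planes, on which $\Lambda$ acts by
\[
\begin{bmatrix}72s&216s\sigma_j\\ 54s\sigma_j&18ks^2+144s\sigma_j^2\end{bmatrix}.
\]
The diagonal entries differ by order $d$ and the other two are bounded. So the
eigenvalues are within $O(1/d)$ of the diagonal entries, that is, of $72$ and
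$18k+144$. The matrix is the same for all $j>1$, so each of these two clusters
carries $\ft\oplus\fs_k$.

If $k=d-1$, complete the basis with a unit vector $v_d\in\ker W$, a multiple of
$(c,\dots,c,-\ell)$. Then $B^*v_d$ is a further eigenvector, of type $\ft$, with
eigenvalue $18ks^2=18k+O(1/d)$.

The vectors listed span the ranges of $A^*$ and $B^*$, so $\Lambda$ vanishes on
their orthogonal complement. By \eqref{eq:iso}, this complement is
$\fs_k\oplus\fx_k\oplus\fy_k$ if $k=d$. If $k=d-1$, the last column adds
$\ft\oplus\fs_k$ to $M(k,k)$, and the complement is
$2\fs_k\oplus\fx_k\oplus\fy_k$. By \eqref{eq:model} and
Proposition~\ref{prop:approx}, adding $36$ to these eigenvalues gives those of
$H_\cN$ up to $O(1/d)$, on the same components. Finally, the deleted row of
$\fD_2$ contributes the eigenvalue $0$ on $2\ft\oplus\fs_{d-1}$. This proves
Theorem~\ref{thm:N}.\qed

\begin{rem}
The points $\fC_0$, $\fC_5$ and $\fD_2$ are saddles, although their Hessians
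have no negative eigenvalue. Each has a zero row and a nonzero residual
$E=\sum w_i^{\otimes3}-T$. Replacing that row by $w$ changes the loss by
$2\inner{E,w^{\otimes3}}+\|w^{\otimes3}\|^2$, in the relevant inner product.
Cubes span the symmetric tensors, so the cubic term is not identically zero, and
it takes both signs. Compare the descent curves in \cite{AV,A24}.
\end{rem}

\section{Concluding remarks}
Direct sums account for every family of Theorem~\ref{thm:F} with isotropy
smaller than $\Delta S_d$, and they produce many more. Each $\Gamma_i$ in
Proposition~\ref{prop:sum} is six times the Gram matrix of the tensors
$w_j^{\otimes2}$, and so is positive semidefinite. The Hessian index is
therefore additive under direct sums, like the loss. For even $d$, the sum of
$d/2$ copies of $\fC_1(2)$ has loss $3d/4$ and index $d$. The relation
$\cL/d\approx\mathrm{Index}/d^2$ suggested in \cite{AV} thus fails for this
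family. We have not examined the variant, also proposed there, that counts
higher-order descent directions.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:approx}}
Let $V_j$ be the span of the eigenvectors whose eigenvalues are within $\eta$ of
$\lambda_j$. These spaces are mutually orthogonal. A nonzero $X\perp V_j$
satisfies $\|HX-\lambda_jX\|>\eta\|X\|$, so the orthogonal projection
$U_j\to V_j$ is injective. Thus
$\dim V\le\sum\dim U_j\le\sum\dim V_j\le\dim V$. Hence the $V_j$ span $V$ and
each projection is an isomorphism. It commutes with every isometry that commutes
with $H$ and preserves $U_j$.\qed

\subsection{Proof of Proposition~\ref{prop:sum}}
For $W=W_1\oplus W_2$, the matrix $G$ is block diagonal too. So \eqref{eq:LF}
and \eqref{eq:grad} split over the blocks. The last two terms of
\eqref{eq:hess} are block diagonal and depend only on the diagonal blocks of
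$X$. Therefore
\[
H_F\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{bmatrix}
=\begin{bmatrix}H_1X_{11}&\Gamma_1X_{12}\\ \Gamma_2X_{21}&H_2X_{22}\end{bmatrix}.
\]
Here $\Gamma_1$ acts separately on the $d_2$ columns of $X_{12}$, and $\Gamma_2$
on the $d_1$ columns of $X_{21}$.\qed

\section{Agreement and uniqueness of the series}\label{app:series}
We check that $\fC_2$, $\fC_3$ and $\fD_2$ are the families specified by
expansions in \cite[Section 5]{AV}. Put $\delta=1/d$ and $n=d-1$.

\subsection{The family $\fC_2$}
In \cite{AV} this is the $\Delta S_d$-family with diagonal entries
$\sim-\delta$ and off-diagonal entries $\sim\delta$. Any such family solves
\eqref{eq:t} with $t\to2$. The function $\delta^3f$ is a polynomial in $t$ and
$\delta$ that equals $2-t$ at $\delta=0$. For large $d$ it therefore has just
one root near $2$, and that root is analytic in $\delta$. So the two families
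coincide.

\subsection{The family $\fC_3$}
Apply \eqref{eq:t} in dimension $n$, with $\tau=2-t=h/\nu$. We get
$h=8n-16+O(\delta)$ and $\tau=8\delta^2+O(\delta^3)$. Hence
\[
\nu=(n-4+2\tau)^2(n-2+\tau)+h=d^3-13d^2+63d-59+O(\delta),
\]
and then $\tau=8\delta^2+80\delta^3+O(\delta^4)$. Up to $O(\delta^5)$, the
off-diagonal and diagonal entries of $\fC_2(n)$ are
\begin{align*}
r=\nu^{-1/3}&=\delta+\tfrac{13}3\delta^2+\tfrac{149}9\delta^3
 +\tfrac{2867}{81}\delta^4,\\
r(\tau-1)&=-\delta-\tfrac{13}3\delta^2-\tfrac{77}9\delta^3
 +\tfrac{6421}{81}\delta^4,
\end{align*}
as in \cite{AV}.

These terms determine the family. Suppose $\fC_3+X$ is critical, where $X$ is
fixed by $\Delta S_{d-1}$ and has entries $o(\delta^4)$. The eigenvalues listed
as $0$ for $\fC_3$ lie on two copies of $\fs_{d-1}$, which are orthogonal to
$X$. So $\|H_FX\|\ge5\delta\|X\|$ for large $d$. On the other hand, $\fC_3$ has
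bounded operator norm, so expanding \eqref{eq:grad} gives
$0=H_FX+O(\|X\|^2)$. As $\|X\|=o(\delta^3)$, this forces $X=0$ for large $d$.

\subsection{The family $\fD_2$}
A $\Delta S_{d-1}$-family with zero last row and the entries printed in
\cite{AV} has $(a,nb,nc)\to(1,0,1)$. By local uniqueness, it is the family of
Section~\ref{sec:D2}. It remains to verify the printed coefficients.

By \eqref{eq:sys} and \eqref{eq:sizes}, $g=c^2+O(\delta^3)$ and
$\mu=-2c^2+O(\delta^3)$. The first equation of \eqref{eq:sys} then gives
$a=1+O(\delta^3)$. Up to $O(\delta^5)$ we now have
\[
g=2b+c^2,\qquad p=-2b-2c^4,\qquad qc=-2c^2(1-c-c^2),
\]
and the first equation reduces to $a=1-\frac23c^3$. Up to $O(\delta^4)$, the
identities $s\ell=1+p$ and $snc=1+q$ become
\[
(d+3)b=-c^2+2c^3,\qquad (d+1)c=1+c^2+\tfrac{16}3c^3-2b .
\]
The second gives $c=\delta-\delta^2+O(\delta^3)$. Substituting this on the
right-hand sides yields, up to $O(\delta^5)$,
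\[
b=-\delta^3+7\delta^4,\qquad
c=\delta-\delta^2+2\delta^3+\tfrac{10}3\delta^4,\qquad
a+b=1-\tfrac53\delta^3+9\delta^4 .
\]
These are the entries given in \cite{AV}.

\end{document}
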